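\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\stir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\conv}{conv}

\title{Online Changepoint Candidates: Counting Vertices by Sorting Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact online likelihood ratio test for a change in a $p$-dimensional stream need only examine the vertices of the convex hull of a random walk. Pishchagina, Romano, Fearnhead, Runge and Rigaill obtain the expected numbers of vertices and facets of this hull from a theorem whose proof counts Weyl chambers. We give a short, self-contained proof of both formulas. The classical cycle lemma counts the facets. The vertices then follow because a segment has two ends and distinct numbers can be sorted in two ways. We also replace the dyadic complexity analysis by a charging argument. It shows that the original MdFOCuS algorithm, run with any quadratic-time hull routine, has expected cost $\OO(n\log^p n)$ for $n$ observations and fixed $p$.
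\end{abstract}

\section{Introduction}

Monitoring a data stream for a change in distribution is a basic task in quality control, medicine and finance, and likelihood ratio tests are a standard tool for it \citep{page,siegmund}. When the size of the change is unknown, a direct implementation revisits every past time whenever an observation arrives, so its total cost is quadratic. Pruning avoids this by discarding the times that can never again be optimal. For univariate data this is done by the FOCuS algorithm \citep{romano}.

\citet{mdfocus} extended the approach to $p$ dimensions. Their main result is that the likelihood is maximised on a convex hull in $\RR^{p+1}$ whose expected numbers of facets and vertices are given by Stirling numbers and grow like $\log^p n$. Their algorithm, MdFOCuS, is observed to be quasi-linear, and a slower dyadic variant is proved to have expected cost $\OO(n\log^{p+1}n)$ for $p\le3$.

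The difficult step is the count, which they take from \citet{kvzfaces}. Facets have long been accessible through cyclic shifts of the increments \citep{bnb,vz}, but vertices have needed more. \citet{kvzfaces} reduce the problem to absorption probabilities, that is, probabilities that a random hull contains the origin. These are found by counting the Weyl chambers met by a subspace, using the theorems of Whitney and Zaslavsky on hyperplane arrangements \citep{kvzweyl}. Absorption formulas now have several other proofs. \citet{prz} use generating functions and the conic Gauss--Bonnet formula. \citet{kt} prove invariance under deformation of the increments and then evaluate one configuration by records and Wendel's theorem. The shortest proof we know, by \citet{bz}, combines Wendel's theorem with an identity for valuations on polytopes in $\RR^n$.

Here we show that the elementary count of facets already determines the count of vertices, so that no separate absorption formula is needed. Facets correspond to permutations with $p+1$ cycles, the cycles being listed in any order. The vertices that disappear when two coordinates are deleted correspond to the same permutations with the cycles \emph{sorted}. The proof uses no arrangements, valuations, Euler characteristics or deformations, and does not use Wendel's theorem.

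The ingredients have precedents. Closing the walk with an extra step is from \citet{kvzfaces}, and our facet count is the classical one. Lemma~\ref{lem:two} is the vertex case of an observation about general polytopes made by \citet[proof of Proposition~4.4]{hinman}, whose averaged form goes back to \citet{grunbaum}. The link between positive combinations of partial sums and monotone coefficients underlies \citet{kvzweyl}. What we have not found elsewhere is the sorting step in Lemma~\ref{lem:count}, which joins these into a recursion in the dimension. All of them are proved below.

Section~\ref{sec:lik} recalls the model and its link with the hull. Section~\ref{sec:count} states the formulas and the two lemmas behind them, and Section~\ref{sec:cost} bounds the cost of MdFOCuS. The proofs are collected in the Supplementary Material.

\section{Maximum Likelihood and the Convex Hull}\label{sec:lik}

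\subsection{Problem set-up}

Let $x_1,x_2,\ldots\in\RR^p$ be the sufficient statistics of an exponential family with density $\exp\{-\frac12(A(\eta)-2\langle x,\eta\rangle+B(x))\}$. At time $n$, a change from $\eta_1$ to $\eta_2$ after observation $\tau\in\{1,\ldots,n-1\}$ has doubled log-likelihood
\[
\ell_{\tau,n}(\eta_1,\eta_2)=-\sum_{t=1}^{\tau}\bigl[A(\eta_1)-2\langle x_t,\eta_1\rangle+B(x_t)\bigr]-\sum_{t=\tau+1}^{n}\bigl[A(\eta_2)-2\langle x_t,\eta_2\rangle+B(x_t)\bigr].
\]
This is maximised over $\tau$ and over a non-empty set $\Theta$ of pairs $(\eta_1,\eta_2)$. The choice of $\Theta$ specifies whether $\eta_1$ is known, and any constraint on the number of coordinates that change.

\subsection{From the likelihood to a convex hull}

Define
\[
P(\tau)=\Bigl(\tau,\sum_{t=1}^{\tau}x_t\Bigr)\in\RR^{p+1},\qquad H_n=\conv\{P(1),\ldots,P(n)\}.
\]
The following is Theorem~5 of \citet{mdfocus}, stated for a general $\Theta$. It holds because the likelihood is affine in $P(\tau)$.

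\begin{theorem}\label{th:hull}
The maximum over $\tau$ of $\sup_\Theta\ell_{\tau,n}$ is attained at a time $\tau$ for which $P(\tau)$ is a vertex of $H_{n-1}$. Moreover, for every maximiser $(\hat\tau,\hat\eta_1,\hat\eta_2)$ with $\hat\eta_1\ne\hat\eta_2$, the point $P(\hat\tau)$ is on the boundary of $H_{n-1}$.
\end{theorem}

\section{On the Number of Changepoint Candidates}\label{sec:count}

\subsection{Expected numbers of facets and vertices}

Let $U_n$ and $V_n$ be the numbers of facets and vertices of $H_n$. The Stirling number $\stir{n}{j}$ counts the permutations of $n$ elements with $j$ cycles, and is zero unless $1\le j\le n$. Our main purpose is to prove Theorem~6 and Corollary~1 of \citet{mdfocus}.

\begin{theorem}\label{th:count}
Suppose that the coordinates of $x_1,x_2,\ldots$ are all i.i.d., with a distribution that has no atoms. For $n\ge p+2$,
\[
\EE(U_n)=\frac{2\,p!}{(n-1)!}\stir{n}{p+1},\qquad
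\EE(V_n)=\frac{2}{(n-1)!}\sum_{l\ge0}\stir{n}{p+1-2l}.
\]
\end{theorem}

\begin{corollary}\label{cor:asym}
For fixed $p$, as $n\to\infty$, $\EE(U_n)\sim2\log^p n$ and $\EE(V_n)\sim\frac{2}{p!}\log^p n$.
\end{corollary}

\begin{remark}
\citet{mdfocus} print these expressions for $H_{n-1}$. This is a shift of one in the index: for $p=1$ and $n=4$ it would give three points an average of $11/3$ vertices. Their asymptotic conclusions are unaffected.
\end{remark}

\begin{remark}
For $2\le n\le p+1$ the hull is almost surely a flat simplex, so $V_n=n$. The vertex formula still holds, since half of the $n!$ permutations have a number of cycles of given parity. So does the facet formula, if a $p$-dimensional hull is counted once for each of its two sides.
\end{remark}

\subsection{Closing the walk}

Put $d=p+1$ and join the last point to the first:
\begin{equation}\label{eq:steps}
z_i=P(i+1)-P(i)=(1,x_{i+1})\quad(1\le i<n),\qquad z_n=P(1)-P(n).
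\end{equation}
The rest of this section is deterministic. It applies to any vectors $z_1,\ldots,z_n\in\RR^d$ with sum zero, where $n>d\ge1$.

An \emph{ordering} $\sigma$ is a list of the indices $1,\ldots,n$ in some order. Its \emph{partial sums} are $s_i=z_{\sigma(1)}+\dots+z_{\sigma(i)}$ for $1\le i<n$, and its \emph{hull} is $\conv\{0,s_1,\ldots,s_{n-1}\}$. We assume the following condition, which \eqref{eq:steps} satisfies almost surely (Section~\ref{app:count}).
\begin{itemize}
\item[(G)] For every ordering and every $j\le d$, any $j$ partial sums are linearly independent when truncated to their first $j$ coordinates.
\end{itemize}

Call an ordering \emph{$j$-pointed} if some $u\in\RR^j\times\{0\}^{d-j}$ has $\langle u,s_i\rangle>0$ for all $i$, and let $N_j$ be the number of such orderings. Thus $N_0=0$, and an ordering is $d$-pointed exactly when $0$ is a vertex of its hull.

A \emph{rooted facet} is an ordering together with a facet of its hull that contains $0$. By (G), such a facet is a simplex whose vertices are $0$ and $d-1$ partial sums, and it contains no other partial sum. A rooted facet is therefore a pair $(\sigma,I)$, with $I\subset\{1,\ldots,n-1\}$ and $|I|=d-1$, for which some unit vector $u$ satisfies
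\begin{equation}\label{eq:facet}
\langle u,s_i\rangle=0\quad(i\in I),\qquad\langle u,s_i\rangle>0\quad(i\notin I).
\end{equation}
This normal $u$ is unique.

\subsection{From facets to vertices}

For $d\ge2$, let $L=\{0\}^{d-2}\times\RR^2$ be the plane of the last two coordinates. By (G),
\begin{equation}\label{eq:miss}
\text{no non-trivial linear combination of at most $d-2$ partial sums lies in $L$.}
\end{equation}
Call a rooted facet $(\sigma,I)$ \emph{pierced} if $L$ contains a vector $\sum_{i\in I}a_is_i$ with all $a_i>0$. We count the pierced facets in two ways.

\begin{lemma}\label{lem:two}
Let $d\ge2$. An ordering that is $d$-pointed but not $(d-2)$-pointed has exactly two pierced facets. Every other ordering has none.
\end{lemma}

\begin{lemma}\label{lem:count}
There are $2\,d!\stir{n}{d}$ rooted facets. If $d\ge2$, exactly $4\stir{n}{d}$ of them are pierced.
\end{lemma}

The first lemma says that a line which enters a polytope through one facet leaves it through another. For the second, a facet cuts the closed walk into $d$ arcs. These can be rearranged in $d!$ ways, each giving a facet, and only the two sorted arrangements are pierced. Together the lemmas give
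\begin{equation}\label{eq:rec}
N_d-N_{d-2}=2\stir{n}{d}\qquad(d\ge2).
\end{equation}
Theorem~\ref{th:count} follows by summing this recursion and averaging over orderings.

\section{MdFOCuS is Provably Quasi-Linear}\label{sec:cost}

MdFOCuS \citep[Algorithm~1]{mdfocus} keeps a list $\mathcal T$ of candidates, initially empty, and a capacity $M$, initially a fixed positive integer. Fix $\alpha>1$ and $\beta\ge0$; the recommended values are $\alpha=2$ and $\beta=1$. Step $t$ is performed when $x_{t+1}$ arrives.
\begin{enumerate}
\item Append $t$ to $\mathcal T$ and maximise the likelihood over $\mathcal T$.
\item If $|\mathcal T|>M$, \emph{rebuild}: keep only the indices of the vertices of $\conv\{P(\tau):\tau\in\mathcal T\}$, and then set $M=\lfloor\alpha|\mathcal T|+\beta\rfloor$.
\end{enumerate}
A rebuild does not change the hull of the listed points. That hull is therefore $H_t$, and the algorithm is exact by Theorem~\ref{th:hull}. We count arithmetic operations, with $p$ fixed.

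\begin{assumption}\label{as:cost}
Evaluating one candidate costs $\OO(1)$, and finding the vertices of the hull of $m$ points costs $\OO(m^2)$.
\end{assumption}

This is the cost model of \citet{mdfocus}, who note that suitable hull routines exist for $p\le3$. Since only the vertices are needed, a standard use of linear programming supplies one for every $p$. Among distinct points, $q$ is a vertex exactly when the inequalities $\langle u,q'-q\rangle\ge1$, for $q'\ne q$, have a solution $u$. Feasibility of $m$ linear inequalities in a fixed number of variables can be decided in $\OO(m)$ operations \citep{megiddo}.

\begin{theorem}\label{th:cost}
Under Assumption~\ref{as:cost} there is a constant $C$ such that, for every data sequence and every $n$, the first $n$ steps of MdFOCuS cost at most $C\sum_{t=1}^nV_t$. In particular, for data as in Theorem~\ref{th:count} the expected cost is $\OO(n\log^p n)$.
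\end{theorem}

The dyadic variant was introduced because the rebuild times of MdFOCuS are random. A bound that holds for every sequence avoids this difficulty, and it improves the bound in Lemma~1 of \citet{mdfocus} by a factor of $\log n$.

\section{Discussion}

The proof explains each term of the vertex formula. The term with $\stir{n}{j}$ is the expected number of points that are vertices when the hull is projected on its first $j$ coordinates, but not when it is projected on its first $j-2$. Independence is used only to ensure (G) and the exchangeability of the observations, so Theorem~\ref{th:count} holds whenever these two properties do.

Two limitations remain. Discrete data may violate (G), in which case only the deterministic parts of Theorems~\ref{th:hull} and~\ref{th:cost} apply. Also, the constant in Theorem~\ref{th:cost} depends on $p$, and the theorem covers the \texttt{QuickHull} routine used in practice only in dimensions where that routine is at worst quadratic.

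\appendix
\section*{Supplementary Material}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:hull}}

For fixed $(\eta_1,\eta_2)$, up to a term that does not depend on $\tau$,
\[
\ell_{\tau,n}(\eta_1,\eta_2)=\langle w,P(\tau)\rangle,\qquad w=\bigl(A(\eta_2)-A(\eta_1),\,2(\eta_1-\eta_2)\bigr).
\]
A linear function attains its maximum over $H_{n-1}$ at a vertex. Taking the supremum over $\Theta$ and exchanging it with the maximum over $\tau$ proves the first claim. If $\eta_1\ne\eta_2$ then $w\ne0$, so no interior point is a maximiser. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Suppose that an ordering has a pierced facet. It is $d$-pointed, because $0$ is a vertex of that facet. It is not $(d-2)$-pointed, because a vector orthogonal to $L$ is orthogonal to a positive combination of the $s_i$, $i\in I$.

Conversely, suppose that $\langle v,s_i\rangle>0$ for some $v$ and all $i$, and that the ordering is not $(d-2)$-pointed. Slice the cone generated by the $s_i$ with the hyperplane $\langle v,\cdot\rangle=1$. The slice is the $(d-1)$-dimensional polytope $Q$ with generating points $q_i=s_i/\langle v,s_i\rangle$. Its facets are the simplices $\conv\{q_i:i\in I\}$ for the sets $I$ that satisfy \eqref{eq:facet}.

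The projection of $Q$ on the first $d-2$ coordinates contains $0$, for otherwise a separating vector would make the ordering $(d-2)$-pointed. Hence $L$ cuts the slicing hyperplane in a line that meets $Q$. By \eqref{eq:miss}, this line misses the relative boundary of every facet of $Q$. So whenever it meets a facet, it crosses it transversally at a relative interior point. It therefore passes through the interior of $Q$ and meets exactly two facets, one at each end of its intersection with $Q$. A rooted facet is pierced precisely when $L$ meets the relative interior of the corresponding facet of $Q$, so there are two. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

We use the cycle lemma \citep{spitzer}. Suppose that real numbers on a circle sum to zero and that no non-empty proper arc does. Then exactly one starting point makes all the proper partial sums positive. Indeed, the running totals round the circle are distinct, and one must start just after the smallest.

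\paragraph{Rooted facets.}
Let $(\sigma,I)$ be a rooted facet with normal $u$. Cut the list $\sigma$ after each position in $I$, and read the $d$ pieces as the cycles of a permutation $\pi$. We count the rooted facets that give each pair $(\pi,u)$.

Fix any $\pi$ with $d$ cycles, and let $y_1,\ldots,y_d$ be the sums of the $z_i$ over its cycles. Write the cycles one after another, in any order and from any starting points. This gives an ordering and a set $I$ of $d-1$ cuts. The partial sums at the cuts have the same span as the $y_k$. By (G), this span is a hyperplane containing no other partial sum. Let $u$ be either of its two unit normals.

The numbers $\langle u,z_i\rangle$ sum to zero round each cycle. They do not sum to zero on a non-empty proper arc, since the starting points were arbitrary. Condition \eqref{eq:facet} says that their proper partial sums within each cycle are positive. By the cycle lemma, this fixes the starting point of each cycle and leaves the order of the cycles free. So each of the $2\stir{n}{d}$ pairs $(\pi,u)$ comes from exactly $d!$ rooted facets.

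\paragraph{Pierced facets.}
Let $d\ge2$ and fix $(\pi,u)$. By (G), the truncations of the $y_k$ to their first $d-2$ coordinates span $\RR^{d-2}$. Hence the weights $c\in\RR^d$ with $\sum_kc_ky_k\in L$ form a plane, and this plane contains the constant vectors. Fix a non-constant $c$ in it. This attaches a weight to each cycle, uniquely up to a common shift and a non-zero common factor.

Take any order of the cycles, number them in that order, and let $i_1<\dots<i_{d-1}$ be the cuts. Since $\sum_ky_k=0$, summation by parts gives
\[
\sum_{k=1}^{d}c_ky_k=\sum_{k=1}^{d-1}(c_k-c_{k+1})\,s_{i_k}.
\]
By \eqref{eq:miss}, none of the differences vanishes. Any two cycles can be placed next to each other, so the weights are distinct.

Any $d-1$ coefficients are the successive differences of some weights. So, up to a scalar, the right-hand side is the only combination of the $s_{i_k}$ that lies in $L$. The facet is therefore pierced exactly when the differences all have the same sign, that is, when the cycles are sorted by increasing or by decreasing weight. This selects two of the $d!$ orders for each $(\pi,u)$, giving $4\stir{n}{d}$ pierced facets. \qed

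\subsection{Proof of Theorem~\ref{th:count}}\label{app:count}

We first check that the steps \eqref{eq:steps} satisfy (G) almost surely. Any $j$ partial sums cut an ordering into $j+1$ non-empty blocks. They have the same span as the sums over the $j$ blocks that do not contain $z_n$. Truncated to $j$ coordinates, these block sums are the rows of a square matrix. Its first column consists of fixed positive integers, and its other entries are independent and have no atoms. Each leading principal minor after the first is an affine function of its last diagonal entry, with the previous minor as slope. By induction, all of them are almost surely non-zero.

Lemmas~\ref{lem:two} and~\ref{lem:count} now give \eqref{eq:rec}. Condition (G) is preserved by truncation, so likewise $N_j-N_{j-2}=2\stir{n}{j}$ for $2\le j\le d$. In dimension one a rooted facet is simply a $1$-pointed ordering, so $N_1=2\stir{n}{1}$ by Lemma~\ref{lem:count}. Since $N_0=0$,
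\[
N_d=2\sum_{l\ge0}\stir{n}{d-2l}.
\]

Every ordering is, in exactly one way, a cyclic shift of one of the $(n-1)!$ orderings that end with the index $n$. The $n$ shifts of an ordering translate its hull so that each of its $n$ points in turn is at the origin. Hence these $(n-1)!$ hulls have $N_d$ vertices in total. Each facet contains $d$ of the points, so they have $2(d-1)!\stir{n}{d}$ facets in total. As $z_1,\ldots,z_{n-1}$ are exchangeable, each of these hulls has the distribution of $H_n-P(1)$. Taking expectations and dividing by $(n-1)!$ gives both formulas. \qed

\subsection{Proof of Corollary~\ref{cor:asym}}

The identity $\sum_j\stir{n}{j}x^j=x(x+1)\cdots(x+n-1)$ shows that $\stir{n}{k+1}/(n-1)!$ is the $k$th elementary symmetric function $e_k$ of $1,\frac12,\ldots,\frac1{n-1}$. Here $e_0=1$ and $e_1\sim\log n$. For $k\ge2$, expanding $e_1^k$ and bounding the terms with a repeated index gives
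\[
0\le e_1^k-k!\,e_k\le\binom{k}{2}\frac{\pi^2}{6}\,e_1^{k-2}.
\]
Thus $e_k\sim\log^kn/k!$. The corollary follows since $\EE(U_n)=2\,p!\,e_p$ and $\EE(V_n)=2(e_p+e_{p-2}+\cdots)$. \qed

\subsection{Proof of Theorem~\ref{th:cost}}

We charge the work that follows a rebuild to the steps that precede it. Let the $j$th rebuild occur at step $t_j$ and reduce the length of the list from $m_j$ to $v_j=V_{t_j}$. Put $t_0=v_0=0$ and $\gamma=1-1/\alpha$. For $j\ge1$ we have $m_{j+1}=\lfloor\alpha v_j+\beta\rfloor+1$. The period $(t_j,t_{j+1}]$ has at most $m_{j+1}$ steps, each with at most $m_{j+1}$ candidates, and one rebuild. It therefore costs $\OO(m_{j+1}^2)=\OO(v_j^2)$.

Since $m_j>\alpha v_{j-1}$, the preceding period has length
\[
t_j-t_{j-1}=m_j-v_{j-1}\ge\gamma m_j\ge\gamma v_j.
\]
Adding a point creates at most one vertex, so $V_{t_j-i}\ge v_j-i$. With $k=\lceil\gamma v_j\rceil\le v_j$, this gives
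\[
\sum_{t_{j-1}<t\le t_j}V_t\ \ge\ \sum_{i=0}^{k-1}(v_j-i)\ \ge\ \frac{kv_j}{2}\ \ge\ \frac{\gamma}{2}\,v_j^2.
\]
The steps up to $t_1$ cost $\OO(1)$. Hence the first $n$ steps cost
\[
\OO\Bigl(1+\sum_{j:\,t_j\le n}v_j^2\Bigr)=\OO\Bigl(\sum_{t=1}^nV_t\Bigr),
\]
with a constant that does not depend on the data. The bound on the expected cost follows from Corollary~\ref{cor:asym}. \qed

\end{document}
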